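# Regularity and Computation of the Self-Consistent Velocity Field in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-consistent solvers for the Fokker–Planck equation (FPE) learn the velocity field that transports its solution. Their guarantees presume that this field is regular and can be represented at an affordable cost. We prove both properties in high dimension when the drift is a linear map plus an arbitrary nonlinearity with inverse-polylogarithmic Lipschitz constant. No gradient structure or locality is needed, and higher derivatives may grow polynomially with the dimension. At all but a superpolynomially small fraction of points, the Jacobian of the velocity is close in operator norm to that of the linear equation. For a stable linear part this holds uniformly in time, including at non-equilibrium steady states. We deduce that the velocity and the density can be evaluated in polynomial time. Up to the equilibration time, we also construct a polynomial-time velocity field that recovers the solution and has small self-consistency loss on almost all trajectories.

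## 1 Introduction

The density of the diffusion $dX_t=b(t,X_t)\,dt+dB_t$ on $\mathbb R^d$ solves the FPE
$$\partial_t\alpha_t+\operatorname{div}\big(\alpha_t f^*(t,\cdot)\big)=0,\qquad f^*=b-\tfrac12\nabla\log\alpha_t. \tag{1}$$
Shen et al. (2022) characterize $f^*$ as a fixed point and show that a self-consistency loss controls the Wasserstein-2 error of a hypothesis velocity field. Boffi and Vanden-Eijnden (2022), Shen and Wang (2023) and Li et al. (2023) develop related losses and training schemes. Error bounds of this kind become useful once a field with small loss is available. They leave open whether $f^*$ stays regular as $d$ grows, and whether such a field can be evaluated in polynomial time.

Simulating the diffusion does not answer these questions. It gives expectations, which is why networks of polynomial size approximate the backward Kolmogorov equation (Jentzen et al., 2018). The velocity instead requires conditioning on the endpoint, and a law that is easy to sample can have a conjecturally intractable score (Montanari and Vu, 2025).

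There are many methods for simulating conditioned diffusions (Delyon and Hu, 2006; Blanchet et al., 2026). We know of no bound polynomial in $d$ for them under a condition on the Lipschitz constant alone. On the analytic side, the classical bounds on derivatives of the log-density (Sheu, 1991) depend on the dimension and on higher derivatives of the drift. Chaintron et al. (2025) obtain two-sided Hessian bounds for drifts $-\nabla V$, assuming control of the Hessian of $|\nabla V|^2-\Delta V$. That Hessian can be polynomially large in $d$ even when $\nabla^2V$ is small.

We work at the points where the solution has its mass. The main contribution is the following.

> If the nonlinear part of the drift has Lipschitz constant $L\le 1/\mathrm{polylog}(d)$, then at typical points it changes $\nabla f^*$ by at most $L\,\mathrm{polylog}(d)$ in operator norm. The velocity and density are then computable in polynomial time. For a stable linear part, both statements hold at all times and at stationarity.

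The proof repeatedly triples the time interval. It rests on two estimates. The first shows that a law which is strongly log-concave at most points has well-connected conditional laws. The second removes the amplification of errors caused by each tripling, using only the Lipschitz constant of the drift.

Several tools come from earlier work. We use weak Poincaré inequalities (Röckner and Wang, 2001) and the observation process of stochastic localization (Eldan, 2013). We analyze annealing as Huang et al. (2024) do, with the proposal of Cotter et al. (2013). Trace estimates for matrix functions are standard in matrix concentration (Huang and Tropp, 2021).

## 2 Preliminaries

**The drift and its linear part.** We write $b(t,x)=Ax+F(t,x)$. A superscript $0$ refers to the process with $F=0$ driven by the same noise. Its covariance at time $t$ is $\Sigma_t$. The transition density is $p_{s,t}(x,y)$, and
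$$\phi_{s,t}=\log(p_{s,t}/p^0_{s,t}),\qquad Q_\tau=\int_0^\tau e^{rA}e^{rA^\top}dr .$$
We take $X_0=m_0+\Sigma_0^{1/2}\xi_0$ with $\xi_0$ standard Gaussian. Thus $X_t$ is a function of the Gaussian variable $\omega=(\xi_0,B)$.

**The self-consistency loss.** Let $\rho_t$ be the push-forward of $\alpha_0$ by the flow of a field $f$, and put $\mathcal A[f]=b-\frac12\nabla\log\rho_t$. For the trajectory $x(t)$ of $f$ started at $x_0$, the trajectory-wise loss of Shen et al. (2022) is
$$R(f;x_0)=\int_0^T\sum_{i=0}^2\big|\nabla^i(f-\mathcal A[f])(t,x(t))\big|^2dt .$$

**Notations.** We use $\|\cdot\|$ for the operator norm, $|\cdot|$ for the Euclidean or Hilbert–Schmidt norm, and $\|g\|_2^2=\mathbb E|g|^2$. The Malliavin derivative is $D$, with component $D_r$ at time $r$. A subscript $u$ on $\mathbb E$, $\mathrm{Var}$ or $\mathrm{Cov}$ denotes conditioning on $u$. The constants $c,C>0$ depend only on the parameter $\kappa$ of Assumption 1.

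## 3 Methodology

Let $N$ be the size parameter of Assumption 2. Every numerical parameter below is a fixed positive or negative power of $N$.

### 3.1 Evaluating the Velocity and the Density

The input is a pair $(t,y)$. If $t>N$, restart the diffusion from $\alpha_0$ at time $t-N$. For the stationary density, take $t=N$.

Draw an auxiliary Brownian motion $W$. For $\lambda_i=i\Delta$, $0\le i\le k$, set
$$Y_i=\lambda_iy+W_{\lambda_i},\qquad e_i(\omega)=\exp\big(\langle Y_i,X_t(\omega)\rangle-\tfrac{\lambda_i}2|X_t(\omega)|^2\big),\qquad \mu_i\propto e_i\,\mathbb P .$$
When $y\sim\alpha_t$, the measure $\mu_i$ is the law of $\omega$ given a noisy observation of $X_t$.

Start from $\omega\sim\mu_0=\mathbb P$. Stage $i$ makes $n$ Metropolis steps. Each step proposes $\omega'=\cos\theta\,\omega+\sin\theta\,\tilde\omega$, with a fresh $\tilde\omega\sim\mathbb P$, and accepts with probability $\frac12\min\{1,e_i(\omega')/e_i(\omega)\}$. The map $X_t(\omega)$ is evaluated by the Euler scheme.

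Run $n'$ independent copies with the same $Y_i$, and let $\langle\cdot\rangle_i$ be their average after stage $i$. Return
$$\hat f=b(t,y)-\tfrac12\big(\lambda_k\langle X_t\rangle_k-Y_k\big),\qquad 
\hat\alpha=\Big(\frac{\lambda_k}{2\pi}\Big)^{d/2}e^{-|Y_k|^2/(2\lambda_k)}\prod_{i<k}\Big\langle 1_{|X_t|\le R_0}\frac{e_{i+1}}{e_i}\Big\rangle_i .$$

### 3.2 Assembling a Hypothesis Velocity Field

The loss involves derivatives, so we turn the evaluator into a field that is smooth in $x$. Fix the evaluator's random seed and clip its output at a power of $N$. Choose a mesh size $h$ and a uniform shift $o\in[0,1]^d$.

Let $\psi:\mathbb R\to[0,1]$ be smooth and 1-periodic, zero within $1/(8d)$ of the integers, and one at distance at least $1/(4d)$ from them. Put
$$\tilde\chi_j(x)=\prod_{l=1}^d\psi\Big(\frac{x_l}h+o_l+\frac j{2d}\Big),\qquad \chi_j=\tilde\chi_j\Big/\sum_{j'=1}^{2d}\tilde\chi_{j'},\qquad 1\le j\le 2d .$$
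Each coordinate makes at most one of the products smaller than one, so the denominator is at least $d$.

Let $c_j(x)$ be the lower corner of the cell containing $x$ in the $j$th shifted lattice. For $t_i=ih^5$, let $P_{i,c}$ be the degree-four polynomial interpolating $\hat f(t_i,\cdot)$ at the nodes $c+h\mathsf a$, where $\mathsf a\in\mathbb N_0^d$ and $|\mathsf a|_1\le4$. Define
$$f(t,x)=\sum_{j=1}^{2d}\chi_j(x)\,P_{i,c_j(x)}(x),\qquad t_i\le t<t_{i+1}. \tag{2}$$
One evaluation of $f$ uses at most $2d(d+1)^4$ calls to the evaluator.

## 4 Analysis

**Assumption 1 (Linear part and initial distribution).** For some $\kappa\ge1$, we have $\|A\|\le\kappa$ and $\kappa^{-1}I\preceq\Sigma_0\preceq\kappa I$. Either $T\le\kappa$, or $A+A^\top\preceq-I$. In the second, *stable*, case, $T=\infty$ is allowed.

**Assumption 2 (Size of the problem).** The field $F$ is smooth with bounded derivatives. The number $N\ge N_0(\kappa)$ bounds $d$, $|m_0|$, $|\partial_tF|$ and $\|\nabla^jF\|$ for $0\le j\le7$.

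**Assumption 3 (Lipschitz constant).** We have $\|\nabla F\|\le L$, where $1/N\le L\le c/\log^4N$.

These assumptions hold throughout. In the stable case with $F$ independent of time, $t=\infty$ refers to the stationary density.

**Theorem 1 (main result).**

(i) *For every $x$ and $s<t\le T$ with $t-s\le N$, with probability at least $1-N^{-\log N}$ over $y\sim p_{s,t}(x,\cdot)$,*
$$\|\nabla^2_{(x,y)}\phi_{s,t}(x,y)\|\le CL\log^4N .$$

(ii) *For every $t\le T$, including $t=\infty$, with probability at least $1-N^{-\log N}$ over $y\sim\alpha_t$,*
$$\big\|\nabla f^*(t,y)-A-\tfrac12\Sigma_t^{-1}\big\|\le CL\log^4N .$$

**Theorem 2.** *For every $t\le T$, including $t=\infty$, the method of Section 3.1 uses $N^C$ evaluations of $F$, random draws and arithmetic operations. With probability at least $1-1/N$ over $y\sim\alpha_t$ and the draws,*
$$|\hat f-f^*(t,y)|\le 1/N,\qquad |\log\hat\alpha-\log\alpha_t(y)|\le1/N .$$

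**Corollary 3.** *Let $T\le\log N$. The field (2) can be evaluated in time $N^C$. With probability at least $1-1/N$ over its seed and shift,*
$$\sup_{t\le T}W_2(\rho_t,\alpha_t)\le1/N,\qquad \alpha_0\{x_0:R(f;x_0)>1/N\}\le1/N .$$

**Remark.** Only $\log N$ enters Assumption 3, so $F$ may oscillate on polynomially small scales. Replacing $N$ by a power gives any inverse-polynomial accuracy. For $A=0$, Brownian scaling turns part (i) into a statement about $L$-Lipschitz drifts of any strength up to time $c/(L\log^4N)$, with $N$ computed after rescaling.

Theorem 2 and Corollary 3 are proved in Appendices D and E. We now prove Theorem 1.

**Exceptional events.** Fix $\eta\in[e^{-N},1]$. We use three terms.

- A random variable is *tame* if its $L^q$ norm is at most $(Nq)^C$ for all $q\ge1$.
- A nonnegative random variable is *negligible* if its mean is at most $N^C\eta$.
- An event holds *typically* if its complement has probability at most $N^C\eta$.

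By Markov's inequality, a tame variable is typically at most $N^C$, and a negligible one is typically below any fixed negative power of $N$. By Hölder's inequality with exponent $N$, a tame variable restricted to the complement of a typical event is negligible. Conditional expectation preserves tameness and negligibility. All these losses are linear in $\eta$, which allows us to iterate them.

We begin with rough pointwise bounds, proved in Appendix A.

**Lemma 4.** *Let $\tau=t-s\le1$ and $\varrho=|y-e^{\tau A}x|/\sqrt\tau$. Then $\varrho$ is tame under $p_{s,t}(x,\cdot)$, and $\phi=\phi_{s,t}$ satisfies*
$$|\phi|+|\nabla\phi|\le N^C(1+\varrho),\qquad \|\nabla^2\phi\|\le CL+N^C\sqrt\tau(1+\varrho)^C,$$
*and $|\nabla^j\phi|\le N^C(1+\varrho)^C$ for $j\le7$.*

Convexity at most points does not by itself prevent a measure from splitting into distant clusters. The next lemma excludes this for conditional laws. Its full proof is in Appendix B.

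**Lemma 5.** *Let $w=(z,u)$ have a smooth density $e^{-U}$ in dimension at most $N^C$. Suppose that*

(a) *$|\nabla U|\le N^C(1+|w|)$ and $\|\nabla^2U\|\le N^C(1+|w|)^C$;*

(b) *$w$ is tame and is a $C^1$ function of a Gaussian variable, with $\|Dw\|\le N^C$;*

(c) *typically $\nabla^2U(w)\succeq I/2$.*

*Then for every tame $\Xi(w)$ there is a negligible $\mathfrak n(u)$ such that*
$$\mathrm{Var}_u\,g\le C\,\mathbb E_u|\nabla_zg|^2+\mathfrak n(u) \tag{3}$$
*for all locally Lipschitz $g(z)$ with $|g|\le\Xi(\cdot,u)$.*

*A sketch of the proof.* Reveal $u$ gradually through Gaussian noise. By (c), the long-time Langevin kernel of each posterior is almost constant near a typical point. We compare the kernels of consecutive posteriors at the same true point $w$. The errors then add along the sequence, and (b) controls the first one. ∎

**Skeletons.** Fix $\tau_*\le1$ so that $\kappa\tau_*$ is a small absolute constant. Divide $[s,t]$, with $t-s\le N$, into $k$ equal steps of length $\tau\le\tau_*$, where either $k=3$ or $\tau\ge\tau_*/2$. Let $Z=(Z_0,\dots,Z_k)$ be the process at the division points.

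The start $Z_0$ is either a point $x$, in which case we set $\varsigma=\tau$, or has law $\alpha_0$, in which case we set $\varsigma=1$. We observe $Y=X_t+\sqrt v\,G$, where $v\ge0$ and $G$ is an independent standard Gaussian. Write $q(x,\cdot)$ for the density of $Y$, dropping $x$ for a random start.

Collect the innovations $Q_\tau^{-1/2}(Z_i-e^{\tau A}Z_{i-1})$ in one vector, together with $G$ if $v>0$ and $\xi_0$ if the start is random. Rotate this vector into $w=(z,u)$, where $u=\mathrm{Cov}(Y^0)^{-1/2}(Y-\mathbb EY^0)$. Then $w^0$ is standard Gaussian, and $w$ has density proportional to
$$\exp\big(-|w|^2/2+\Phi\big),\qquad \Phi=\sum_{i=1}^k\phi_i(Z_{i-1},Z_i),$$
where $\phi_i$ belongs to the $i$th step.

Assumption 1 gives $\mathrm{Cov}(Z^0)\preceq C\varsigma I$ and $\mathrm{Cov}(Y^0)\succeq c\varsigma I$. Hence $\|\nabla_wZ\|^2\le C\varsigma$, and Gaussian regression gives $Z=\mathsf E(x,Y)+\mathsf Rz$ with $\mathsf E$ affine and $\|\nabla\mathsf E\|\le C$.

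**Lemma 6.** *Suppose that $\|\nabla^2\phi_i\|\le K$ typically for each step, where $1/N\le K\le c$. Then (3) holds. Moreover, $\nabla^2\log(q/q^0)(x,Y)$ is tame and typically has norm at most $CK$.*

*Proof.* Typically $\|\nabla_Z^2\Phi\|\le2K$, so $\|\nabla_w^2\Phi\|\le CK\varsigma\le1/2$. Lemma 4 gives (a). Each innovation differs from its linear counterpart by $Q_\tau^{-1/2}\int e^{(t_i-r)A}F\,dr$, integrated over the step ending at $t_i$. This gives (b), so Lemma 5 applies.

With $\gamma$ the standard Gaussian measure,
$$\log\frac q{q^0}=\log\int e^{\Phi(\mathsf E(x,Y)+\mathsf Rz)}\gamma(dz). \tag{4}$$
Its Hessian is $\nabla\mathsf E^\top\big(\mathbb E_u\nabla^2_Z\Phi+\mathrm{Cov}_u\nabla_Z\Phi\big)\nabla\mathsf E$, which is tame. By (3), the covariance typically has norm at most $CK^2$. ∎

Since $|\Phi|\le N^C(1+|w|)$, Lemma 4 and (4) also give, for $t\le N$,
$$|\nabla^j\log\alpha_t(y)|\le N^C(1+|y|)^C,\qquad 1\le j\le7. \tag{5}$$

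The next lemma extends (3) to the whole path. It is proved in Appendix C.

**Lemma 7.** *Suppose the hypothesis of Lemma 6 holds on $[r,t]$ for every $r\in[s,t)$ and every start. Assume either $v=0$ and $t-t'\ge N^{-C}$, or $t'=t$ and $v\ge N^{-C}$. Let $g(Y,\omega)$ be tame and depend on $\omega$ only up to time $t'$. For each fixed $Y$, let it be bounded with bounded derivative. Then*
$$\mathbb E\,\mathrm{Var}(g\mid Y)\le C\,\mathbb E|\nabla_{\xi_0}g|^2+C\int_s^{t'}\Big(1+\frac{\varsigma}{t-r+v}\Big)^2\mathbb E|D_rg|^2dr+N^C\eta .$$
*Derivatives are taken at fixed $Y$, and the first term is absent for a point start.*

Lemma 6 loses a constant factor, so using it at $\log N$ scales would lose a power of $N$. The following estimate prevents this. Its bound is much smaller than the input $K\tau$ when $L\ell\ll K$.

**Lemma 8.** *Take a point start, $k=3$, $v=0$ and $\tau\ge N^{-C}$. Let $\log N\le\ell\le N$, $e^{-\ell}\le\eta$ and $L\ell\le K\le c$. Suppose that $\|\nabla^2\phi\|\le K$ typically, for every start and every interval of length at most $\tau$. Then typically*
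$$\|\mathrm{Cov}_u(z)-I\|\le C\tau\sqrt{LK\ell}.$$

*Proof.* Put $\epsilon=L\tau$ and $\delta=K\tau$. A unit Cameron–Martin shift moves the path by at most $C\sqrt\tau$, so
$$\|D(w-w^0)\|\le C\epsilon. \tag{6}$$

*Step 1: functions of $u^0$ are almost functions of $u$.* We claim that every tame vector-valued Sobolev function $H(u^0)$, with at most $N^C$ coordinates, satisfies
$$\mathbb E\,\mathrm{Var}_uH(u^0)\le C\epsilon^2\|\nabla H\|_2^2+N^C\eta. \tag{7}$$
Let $\mathsf NH(x)=\mathbb EH(\cos\epsilon\,x+\sin\epsilon\,G)$. Hermite expansion gives $\|H-\mathsf NH\|_2\le\epsilon\|\nabla H\|_2$. A Gaussian shift and Cauchy–Schwarz give, for $|x'-x|\le\epsilon$,
$$|\mathsf NH(x')|^2\le e\,\mathsf N|H|^2(x),\qquad|\nabla\mathsf NH(x')|^2\le e\,\mathsf N|\nabla H|^2(x).$$
Define
$$u'=u-Q_{3\tau}^{-1/2}\int_s^{t'}e^{(t-r)A}F(r,X_r)\,dr .$$
Choose $t-t'$ to be a negative power of $N$ so small that $|u'-u^0|\le\epsilon$. Then $\|H(u^0)-\mathsf NH(u')\|_2\le C\epsilon\|\nabla H\|_2$. At fixed $u$ we have $\|D_ru'\|\le CL(t-r)/\sqrt\tau$. Lemma 7, applied to the coordinates of $\mathsf NH(u')$, proves (7).

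*Step 2: derivatives of conditional moments.* Write $m(u)=\mathbb E_uz$, $\bar z=z-m$, $S(u)=\mathrm{Cov}_uz$ and $\bar a=\nabla_u\Phi-\mathbb E_u\nabla_u\Phi$. Then
$$\nabla m=\mathbb E_u\bar z\bar a^\top,\qquad\partial_lS=\mathbb E_u[\bar z\bar z^\top\bar a_l].$$
Typically $\|\nabla_w^2\Phi\|\le C\delta$. By (3), we therefore typically have $\|S\|\le C$, $\|\mathrm{Cov}_u\bar a\|\le C\delta^2$ and $\|\nabla m\|\le C\delta$.

For a matrix $\mathsf B$ with $|\mathsf B|=1$, the gradient of $\bar z^\top\mathsf B\bar a$ is $\mathsf B\bar a+(\nabla_z\bar a)^\top\mathsf B^\top\bar z$. Thus (3) typically gives $\mathrm{Var}_u(\bar z^\top\mathsf B\bar a)\le C\delta^2$, simultaneously for all such $\mathsf B$. Take the covariance of this variable with $\langle\mathsf e,z\rangle$ and maximize over $\mathsf B$. This yields
$$\sum_l|\partial_lS\,\mathsf e|^2\le C\delta^2\quad\text{for all unit vectors }\mathsf e. \tag{8}$$

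*Step 3: a test function that detects outlying eigenvalues.* Put $\delta_1=C_0\sqrt{\epsilon\delta\ell}$, with $C_0$ large, and $\beta=\ell/\delta_1$. Then $\delta_1\le1$ and $\beta\delta\ge1$. For either sign, define
$$\varphi(x)=\big(1+e^{2\ell\mp\beta(x-1)}\big)^{-1},\qquad M=\varphi(S),\qquad g=M\bar z,\qquad \mathsf m=\|M\|_2 .$$
An eigenvalue $x$ of $S$ with $\pm(x-1)\ge2\delta_1$ forces $|M|\ge1/2$. So it suffices to prove $\mathsf m^2\le N^C\eta$. We may assume that $\mathsf m^2/\eta$ exceeds a large fixed power of $N$. All negligible terms below can then be absorbed.

The function $\varphi$ is monotone and $|\varphi'|\le\beta\varphi$. Its divided difference at $x,x'$ is therefore at most $\beta\max\{\varphi(x),\varphi(x')\}$ in absolute value. Computing in an eigenbasis of $S$ and using (8), we typically get $|\nabla M|\le C\beta\delta|M|$. Since $\partial_{u_l}g=(\partial_lM)\bar z-M\partial_lm$,
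$$\|\nabla M\|_2+\|\nabla_ug\|_2\le C\beta\delta\,\mathsf m .$$

Let $D^\perp$ be the derivative in the directions that leave $u^0$ fixed, and put $\vartheta=\epsilon\beta\delta=\delta_1/C_0^2$. The chain rule and (6) give
$$\|D^\perp g-MDz^0\|_2+\|D^\perp M\|_2\le C\vartheta\mathsf m,\qquad\|Dg\|_2\le C\beta\delta\,\mathsf m. \tag{9}$$
Also $\|MDz^0\|_2=\mathsf m$.

*Step 4: two-sided bounds on $\|g\|_2$.* Let $H=\mathbb E[g\mid u^0]$, so that $\|\nabla H\|_2\le\|Dg\|_2$. Since $\mathbb E_ug=0$, (7) gives
$$\|H\|_2^2=\mathbb E\langle g,H-\mathbb E_uH\rangle\le C\vartheta\mathsf m\|g\|_2 .$$
The Gaussian Poincaré inequality at fixed $u^0$ gives $\|g\|_2^2\le\|D^\perp g\|_2^2+\|H\|_2^2$. Hence $\|g\|_2\le(1+C\vartheta)\mathsf m$.

For the lower bound, project $g$ onto the linear functions of $z^0$ at fixed $u^0$. Gaussian integration by parts, (9), and the Gaussian Poincaré inequality for $M$ give
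$$\|g\|_2\ge\big\|\mathbb E[\nabla_{z^0}g\mid u^0]\big\|_2\ge\big\|\mathbb E[M\mid u^0]\big\|_2-C\vartheta\mathsf m\ge(1-C\vartheta)\mathsf m .$$

Now $\|g\|_2^2=\mathbb E\operatorname{tr}M^2S$. For $C_0$ large, the two bounds imply
$$\mathbb E\operatorname{tr}\big[M^2\big(\pm(S-I)-\tfrac{\delta_1}2I\big)\big]\le0 .$$
An eigenvalue with $\pm(x-1)\ge\delta_1$ contributes at least $\delta_1\varphi(x)^2/2$. Every other eigenvalue has $\varphi(x)\le e^{-\ell}$. Since $S$ is tame, it follows that $\mathsf m^2\le N^Ce^{-2\ell}$. ∎

**Proof of Theorem 1.** Let $\tau_j=3^{j-J}\tau_*$ for $0\le j\le J$. By Lemma 4 we can choose $J\le C\log N$ so that, on intervals of length at most $\tau_0$, $\|\nabla^2\phi\|\le CL$ with probability at least $1-e^{-N}$. With large constants $C_1,C_2$, set
$$\ell=C_1J\log N+2\log^2N,\qquad \eta_j=N^{C_1j}e^{-\ell},\qquad K'=C_2J\ell L,\qquad K=4JK' .$$
Then $K\le CL\log^4N$, which is small by Assumption 3.

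We prove the following by induction. For every start and every interval of length at most $\tau_j$, with probability at least $1-\eta_j$,
$$\|\nabla_x\nabla_y\phi\|\le K',\qquad\|\nabla_x^2\phi\|,\ \|\nabla_y^2\phi\|\le(1+2j)K'. \tag{10}$$
This holds for $j=0$, and it always implies $\|\nabla^2\phi\|\le K$.

Assume (10) for $j$. Take an interval of length $3\tau\in(\tau_j,\tau_{j+1}]$, and use Lemmas 6 and 8 with $\eta=\eta_j$. Let $\hat Z=(Z_1,Z_2)$, and let $\mathsf C$ be its covariance under the linear bridge. Put
$$a=(\nabla_x\phi_1,\nabla_y\phi_3),\qquad \mathsf P=\operatorname{diag}\big(e^{\tau A^\top}Q_\tau^{-1},\,Q_\tau^{-1}e^{\tau A}\big).$$
Differentiate the Chapman–Kolmogorov equation twice and subtract the same identity for $F=0$:
$$\begin{aligned}\nabla^2\phi={}&\mathbb E_u\operatorname{diag}(\nabla_x^2\phi_1,\nabla_y^2\phi_3)+\mathsf P(\mathrm{Cov}_u\hat Z-\mathsf C)\mathsf P^\top+\mathrm{Cov}_ua\\&+\mathsf P\,\mathrm{Cov}_u(\hat Z,a)+\mathrm{Cov}_u(a,\hat Z)\mathsf P^\top .\end{aligned}$$

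The following bounds hold typically. The second term is $O(\sqrt{LK\ell})$ by Lemma 8. The matrix $\nabla_{\hat Z}a$ is block diagonal, and its blocks are mixed derivatives of norm at most $K'$. Hence (3) bounds the third term by $C\tau K'^2$.

Integration by parts gives $\mathrm{Cov}_u(z,a)=\mathbb E_u(\nabla_za)^\top+\mathrm{Cov}_u(\nabla_z\Phi,a)$. By (3) again,
$$\mathsf P\,\mathrm{Cov}_u(\hat Z,a)=\mathsf{PC}\,\mathbb E_u(\nabla_{\hat Z}a)^\top+O(KK').$$
For $A=0$ we have $\mathsf{PC}=\frac13\left(\begin{smallmatrix}2I&I\\I&2I\end{smallmatrix}\right)$. Since $\kappa\tau_*$ is small, in general its diagonal blocks have norm at most $0.7$ and its off-diagonal blocks at most $0.35$. Therefore
$$\|\nabla_x\nabla_y\phi\|\le0.7K'+\mathcal E,\qquad \|\nabla_x^2\phi\|,\ \|\nabla_y^2\phi\|\le(1+2j)K'+1.4K'+\mathcal E,$$
where
$$\mathcal E=C\big(KK'+\sqrt{LK\ell}\big)\le CK'\big(K+C_2^{-1/2}\big).$$
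Choosing $C_2$ large and then $c$ small gives $\mathcal E\le0.3K'$. The failure probability is at most $N^C\eta_j$, with an exponent independent of $j$, $C_1$ and $C_2$. Taking $C_1$ at least this exponent closes the induction.

We have $\eta_J=N^{-2\log N}$. Apply Lemma 6 with $\eta=\eta_J$. A point start gives (i), and a random start gives (ii) for $t\le N$.

For $t>N$, which occurs only in the stable case, compare with the process restarted from $\alpha_0$ at time $t-N$. Synchronous coupling brings the two laws within $N^Ce^{-N/4}$ in $W_2$ at time $t-2$. Girsanov's theorem over one more unit of time gives a bound of the same form in total variation.

The two laws of $(X_{t-\tau_*},X_t)$ thus differ negligibly, and so do their conditional laws given $X_t$. The first two derivatives of $\log\alpha_t$ are conditional moments of the tame variables $\nabla_y\log p_{t-\tau_*,t}$ and $\nabla_y^2\log p_{t-\tau_*,t}$. Consequently, the two log-densities and their first two derivatives typically differ by at most $N^{-2}$. Also $\|\Sigma_t^{-1}-\Sigma_N^{-1}\|\le Ce^{-N}$. The same comparison applies to the stationary process. ∎

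## 5 Conclusion

For a linear drift with a small Lipschitz perturbation, the self-consistent velocity is regular at typical points and computable in polynomial time. In the stable case this persists for all time.

Several questions remain. We do not know whether the logarithms in Assumption 3 can be removed, or whether general non-log-concave initial laws can be allowed. Corollary 3 controls the trajectory-wise loss with high probability, but does not bound its mean over the exceptional trajectories. Its field is constructed explicitly, so it gives no guarantee for gradient training. The polynomial exponents are not optimized.

## Appendix A. Proof of Lemma 4

Tameness of $\varrho$ follows from $|F|\le N$. Put $\xi=y-e^{\tau A}x$. Under the linear bridge,
$$dB_r=d\hat B_r+\mathsf S_r\xi\,dr,\qquad \mathsf S_r=e^{(t-r)A^\top}Q_\tau^{-1},\qquad\|\mathsf S_r\|\le C/\tau .$$
The law of $\hat B$ does not depend on $(x,y)$, and $X_r$ is affine in $(x,y)$ with coefficients of norm at most $C$. Girsanov's formula gives $e^\phi=\mathbb Ee^\Theta$, where
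$$\Theta=\int_s^tF(r,X_r)\cdot(d\hat B_r+\mathsf S_r\xi\,dr)-\tfrac12\int_s^t|F(r,X_r)|^2dr .$$
The process $\hat B$ is a Brownian motion plus a centered Gaussian drift of variance at most $C/(t-r)$ per coordinate. Integrals against $\hat B$ of adapted processes bounded by $N^C$ therefore have sub-Gaussian norm at most $N^C\sqrt\tau$.

Let $\mathbb Q$ have density $e^{\Theta-\phi}$. The logarithm of the second moment of this density is at most $N^C(1+\varrho)$. Apply Cauchy–Schwarz to tail events. It shows that, for fixed $q$, the $L^q(\mathbb Q)$ norm of a variable is at most $N^C\sqrt{1+\varrho}$ times its sub-Gaussian norm.

Each $\nabla^j\Theta$, $0\le j\le7$, is an integral of the above kind plus a term bounded by $N^C(1+\varrho)$. Derivatives of $\phi$ are sums of $\mathbb Q$-cumulants of these variables. This proves the first and third bounds.

Finally, $\nabla^2\phi=\mathbb E_{\mathbb Q}\nabla^2\Theta+\mathrm{Cov}_{\mathbb Q}\nabla\Theta$. The terms of $\nabla^2\Theta$ with one derivative on $F$ and one on $\xi$ have norm at most $CL$. Its other terms have sub-Gaussian norm at most $N^C\sqrt\tau(1+\varrho)$. So does $\nabla\Theta$ after subtracting the constant $\int(\mathsf S_r\nabla\xi)^\top F(r,e^{(r-s)A}x)\,dr$. This proves the second bound. ∎

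## Appendix B. Proof of Lemma 5

Let $w^*=(z^*,u^*)$ be the true sample and $\mathcal B=\{\nabla^2U\not\succeq I/2\}$. For $\lambda_i=i\Delta$, $0\le i\le k$, put $Y_i=\lambda_iu^*+W_{\lambda_i}$. The law of $w^*$ given $Y_0,\dots,Y_i$ is $\mu_i\propto e^{-U_i}$, where
$$U_i=U-\langle Y_i,u\rangle+\lambda_i|u|^2/2,\qquad\nabla^2U_i\succeq\nabla^2U .$$

Choose $R_0=N^C$ so that $w^*$ and standard Gaussian vectors of the same dimension typically have norm at most $R_0$. Take $\Delta=cR_0^{-4}$. The final value $\lambda_k=N^C$ is chosen in Step 4.

Both $\mu_{i-1}$ and $\mu_i$ have negligible mass outside $\{|u|\le R_0\}$. Inside this set their density ratio is typically in $[1/2,2]$. We call this the *comparison property*.

Let $P^i_r$ be the Langevin semigroup with generator $\operatorname{div}\nabla-\nabla U_i\cdot\nabla$. Below, $\Lambda$ denotes a bound of the form $N^C(1+|w|+\max_i|Y_i|)^C$. We normalize $\|\cdot\|_{\rm TV}$ as a supremum over functions bounded by one.

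*Step 1: the kernels are locally constant.* For $|g|\le1$ and $r\ge1$, we have $|\nabla P_r^ig|\le\Lambda$. This is Bernstein's interior estimate: for a cutoff $\zeta$ on a unit parabolic cylinder, $\zeta^2|\nabla P^i_rg|^2+\Lambda_0(P^i_rg)^2$ is a subsolution once $\Lambda_0$ dominates the dimension and the local bounds on $|\nabla U_i|$ and $\|\nabla^2U_i\|$.

Along the Langevin process $w_a$, the vector $V_a=\nabla P^i_{r-a}g(w_a)$ has drift $\nabla^2U_i\,V_a$. For $a\le r-1$, the drift of $|V_a|$ is thus at least $|V_a|/2-\Lambda1_{\mathcal B}$. Consequently,
$$\Gamma^i_r:=\sup_{|g|\le1}|\nabla P_r^ig|\le e^{-(r-1)/2}P^i_{r-1}\Lambda+\int_0^{r-1}e^{-a/2}P^i_a(\Lambda1_{\mathcal B})\,da .$$
Put $r_0=1+2N$. By invariance and (c), $\mu_i(\Gamma_r^i)$ is negligible for $r\ge r_0$. Since $\Gamma_r^i\le\Lambda$, so is $\mu_i(\Lambda\Gamma^i_r)$.

*Step 2: the errors add.* Define $r_i=(i+1)r_0$, $\pi_0=\mu_0$, $\pi_i=\pi_{i-1}P^i_{r_0}$, and
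$$d_i=\mathbb E\|P^i_{r_i}(w^*,\cdot)-\pi_i\|_{\rm TV}.$$
Note that $\pi_i$ depends only on the observations.

Rotate two independent copies of the Gaussian variable in (b). This gives a curve $w_\theta$, $0\le\theta\le\pi/2$, with independent endpoints, with every point distributed as $\mu_0$, and with tame speed. Hence
$$d_0\le\int_0^{\pi/2}\mathbb E\big[\Gamma^0_{r_0}(w_\theta)|\dot w_\theta|\big]d\theta\le N^C\eta .$$

For $|g|\le1$, Duhamel's formula gives
$$\big|P^i_{r_i}g-P^{i-1}_{r_{i-1}}P^i_{r_0}g\big|\le E_i:=\min\Big\{2,\int_0^{r_{i-1}}P^{i-1}_a\big(\Lambda\Gamma^i_{r_i-a}\big)da\Big\}.$$
Markov kernels contract total variation, so $d_i\le d_{i-1}+\mathbb E\mu_i(E_i)$.

To bound the last term, use the comparison property to pass to $\mu_{i-1}$. Remove $P_a^{i-1}$ by invariance, and then pass back to $\mu_i$. Since $r_i-a\ge r_0$, Step 1 gives $\mathbb E\mu_i(E_i)\le N^C\eta$. There are $N^C$ stages, so $d_k\le N^C\eta$.

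*Step 3: a weak Poincaré inequality for $\mu_k$.* Let $|g|\le1$ and $\mathcal I(r)=\mu_k|\nabla P^k_rg|^2$. This function is nonincreasing. For $r\ge1$, Bochner's formula gives $\mathcal I'\le-\mathcal I+\mu_k(\Lambda1_{\mathcal B})$. Therefore
$$\mathrm{Var}_{\mu_k}g=2\int_0^{r_k}\mathcal I\,dr+\mathrm{Var}_{\mu_k}P^k_{r_k}g\le4\mu_k|\nabla g|^2+\mathfrak n. \tag{11}$$
The last variance is at most $2\int\|P^k_{r_k}(w,\cdot)-\pi_k\|_{\rm TV}\,\mu_k(dw)$, whose mean is $2d_k$. So $\mathfrak n$ is negligible and independent of $g$.

*Step 4: exact conditioning.* Let
$$\Omega_r=\{|z|\le r,\ |u-Y_k/\lambda_k|\le r/\sqrt{\lambda_k}\}.$$
The mass $\mu_k(\Omega_{R_0}^c)$ is negligible. By (a), if $\lambda_k$ is a large enough power of $N$, then typically $|U(z,u)-U(z,u^*)|\le1/10$ on $\Omega_{2R_0}$. For $r\in\{R_0,2R_0\}$, the $z$-marginal of $1_{\Omega_r}\mu_k$ is then typically within a factor two of the law of $z$ given $u^*$, restricted to $|z|\le r$.

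Apply (11) to $g(z)$ times a cutoff that equals one on $\Omega_{R_0}$ and vanishes outside $\Omega_{2R_0}$. The gradient of the cutoff contributes negligibly. Averaging the error given $u^*$ proves (3) for $|g|\le1$. Truncating at a power of $N$ extends it to any tame envelope $\Xi$. ∎

## Appendix C. Proof of Lemma 7

Let $q_r(x,\cdot)$ be the density of $Y$ given $X_r=x$. Put
$$\sigma_r=\nabla_x\log q_r(X_r,Y),\qquad H_r=\nabla_x^2\log q_r(X_r,Y).$$
The linear counterpart of $H_r$ satisfies $H_r^0\preceq0$ and $\|H^0_r\|\le C(1+(t-r+v)^{-1})$. By Lemma 6, $H_r-H_r^0$ is tame and typically has norm at most $1/10$.

Let $J_{r,a}=\partial X_a/\partial X_r$, whose norm is at most $C$. Write $\mathbb E_r$ for conditioning on $Y$ and the past up to time $r$. Given $Y$, the process $\tilde B=B-\int\sigma$ is a Brownian motion up to time $t'$.

Apply the Clark–Ocone formula to $g\,q_{t'}(X_{t'},Y)$ and to $q_{t'}(X_{t'},Y)$ at fixed $Y$, and take the quotient, as in Ocone and Karatzas (1991). This gives $\sigma_r=\mathbb E_r[J_{r,t'}^\top\sigma_{t'}]$ and
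$$d\,\mathbb E_rg=\psi_r\cdot d\tilde B_r,\qquad\psi_r=\mathbb E_rD_rg+\chi_r,\qquad\chi_r=\mathrm{Cov}_r(g,J_{r,t'}^\top\sigma_{t'}).$$
The assumption on $t'$ and $v$ makes $\sigma_{t'}$ tame, so $\chi_r$ is tame.

The martingale $J_{s,r}^\top\sigma_r$ has differential $J_{s,r}^\top H_r\,d\tilde B_r$. By Itô's isometry,
$$J_{s,r}^\top\chi_r=\mathbb E_r\int_r^{t'}J_{s,a}^\top H_a\psi_a\,da .$$
Thus $\chi_{t'}=0$, and $\chi_r$ has drift $-\nabla b^\top\chi_r-H_r\psi_r$. Itô's formula and Young's inequality give
$$-\frac d{dr}\mathbb E|\chi_r|^2\le\mathsf c\,\mathbb E|\chi_r|^2+C\Big(1+\frac\varsigma{(t-r+v)^2}\Big)\mathbb E|D_rg|^2+N^C\eta .$$
The exceptional event contributes only tame multiples of $|\chi_r|^2$, besides the displayed derivative term.

If $t-s\le\kappa$, then $t-s\le C\varsigma$, and we take $\mathsf c=C/\varsigma$. Otherwise the drift is stable and $\varsigma\ge c$, and we can take $\mathsf c=-1/2$. In both cases Grönwall's inequality bounds $\int\mathbb E|\chi_r|^2dr+\varsigma\,\mathbb E|\chi_s|^2$ by the right-hand side of the lemma.

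Since $\mathbb E\,\mathrm{Var}(g\mid X_s,Y)=\int\mathbb E|\psi_r|^2dr$, this proves the claim for a point start. For a random start, add (3) applied to $\mathbb E_sg$. Its gradient in $\xi_0$ is $\mathbb E_s\nabla_{\xi_0}g+\Sigma_0^{1/2}\chi_s$. ∎

## Appendix D. Proof of Theorem 2

The last part of the proof of Theorem 1 reduces the problem to $t\le N$. Take $\eta=N^{-2\log N}$, so that Lemmas 6 and 7 apply on every interval. We first assume that $X_t(\omega)$ is evaluated exactly.

*Smoothing.* Let $v=1/\lambda_k$, $y'=Y_k/\lambda_k$ and $\alpha^v=\alpha_t*\mathcal N(0,vI)$. Then $\nabla\log\alpha^v(y')$ is the conditional expectation of $\nabla\log\alpha_t(y)$ given $y'$. Its mean squared error is at most that of $\nabla\log\alpha_t(y')$, which is at most $N^Cv$ by (5).

The bound (5) also gives
$$\|\alpha^v-\alpha_t\|_{\rm TV}+\mathbb E|\log\alpha_t(y')-\log\alpha_t(y)|\le N^C\sqrt v .$$
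For a large enough $\lambda_k$, it therefore suffices to estimate
$$\nabla\log\alpha^v(y')=\lambda_k\mu_k(X_t)-Y_k,\qquad \alpha^v(y')=\Big(\frac{\lambda_k}{2\pi}\Big)^{d/2}e^{-|Y_k|^2/(2\lambda_k)}\,\mathbb P(e_k).$$
Choose $R_0$ and $\Delta$ as in Appendix B, with $X_t$ in place of $u$. The comparison property then holds for the measures $\mu_i$.

*Mixing.* Let $\mathcal D_i$ be the Dirichlet form of the Metropolis kernel $\mathcal K_i$. The change in $\log e_i$ under a proposal is $\theta$ times a tame variable. For small enough $\theta$, the acceptance probability is therefore typically at least $1/4$.

For $|g|\le1$, put $\tilde g(\omega)=\mathbb E[g(\omega')\mid\omega]$. Gaussian integration by parts gives
$$|g-\tilde g|^2+|D\tilde g|^2\le2\theta^{-2}\,\mathbb E[(g(\omega')-g(\omega))^2\mid\omega].$$
Lemma 7, applied to $\tilde g$ with $v=1/\lambda_i$, yields
$$\mathbb E\,\mathrm{Var}_{\mu_i}g\le N^C\,\mathbb E\mathcal D_i(g)+N^C\eta. \tag{12}$$
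Here $g$ may depend on $Y_i$. It may also depend on $Y_{i-1}$, which is a function of $Y_i$ and independent noise.

The kernel $\mathcal K_i$ is reversible and lazy, so $\mathcal D_i(\mathcal K_i^ng)\le1/n$. Apply (12) to $\mathcal K_i^ng$, where $g$ is the sign of $\mu_{i-1}\mathcal K_i^n-\mu_i$. The comparison property gives
$$\mathbb E\|\mu_{i-1}\mathcal K_i^n-\mu_i\|_{\rm TV}\le N^C(n^{-1}+\eta)^{1/2}.$$
These errors add over the stages. A polynomial $n$ therefore makes the expected error at every stage smaller than any prescribed negative power of $N$.

*Averages.* We have
$$\mu_i\big(1_{|X_t|\le R_0}\,e_{i+1}/e_i\big)=\frac{\mathbb P(e_{i+1})}{\mathbb P(e_i)}\,\mu_{i+1}(|X_t|\le R_0).$$
The last factor differs negligibly from one. Typically the integrand is at most $2$ and its mean is at least $1/4$. Also $X_t$ is tame.

By Chebyshev's inequality and a union bound, polynomially many exact samples estimate the score and the logarithm of the product to within $N^{-2}$, with failure probability at most $N^{-2}$. Choose $n'$ accordingly. Then choose $n$ so that, at each stage, the $n'$ states can be coupled with exact samples, with total failure probability at most $N^{-2}$.

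*Discretization.* Every visited $\omega$ is a combination of $N^C$ fresh Gaussian variables with coefficients in $[-1,1]$. All visited paths therefore typically have $1/3$-Hölder norm at most $N^C$. By Grönwall's inequality and Assumption 1, the Euler scheme with step $h_0$ has error at most $N^Ch_0^{1/3}$ on all of them.

Couple the exact and discretized algorithms with the same uniform variables. For a small enough inverse-polynomial $h_0$, with probability at least $1-N^{-2}$, all acceptance decisions and indicators agree. The two values of $\hat f$, and of $\log\hat\alpha$, then differ by at most $N^{-2}$. ∎

## Appendix E. Proof of Corollary 3

Let $x^*(t)$ be the trajectory of $f^*$ from $x_0\sim\alpha_0$. It exists almost surely and has law $\alpha_t$, because $f^*$ is smooth and $\int\mathbb E|f^*|\,dt<\infty$. By Theorem 1 and (5), typically
$$\sup_t|x^*(t)|\le N^C,\qquad\int_0^T\|\nabla f^*(t,x^*(t))\|\,dt\le CT+1\le C\log N. \tag{13}$$
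By (5) and (1), the derivatives $\nabla^jf^*$ for $j\le5$, and $\partial_t\nabla^jf^*$ for $j\le4$, are at most $N^C$ near this trajectory.

Let $h$ be a small negative power of $N$, and consider the polynomially many nodes $c_j(x^*(t_i))+h\mathsf a$. Because the shift is uniform, each node is $x^*(t_i)$ plus an independent vector of length at most $Ch\sqrt d$. By (5), its law is at most $2\alpha_{t_i}$ up to negligible mass.

Apply Theorem 2 with $N$ replaced by a large power, decreasing $c$ accordingly. A union bound shows that all these nodes have error at most $h^5$, except with probability $h$. No independence between nodes is needed. Work on this event and on (13).

As long as $|x(t)-x^*(t)|\le h^4$, the point $x(t)$ is within $h/(8d)$ of $x^*(t_i)$ for $t_i\le t<t_{i+1}$. Every cell contributing to (2) at $x(t)$ therefore also contains $x^*(t_i)$. Taylor's theorem, Newton's interpolation formula and $|\nabla^j\chi_l|\le N^Ch^{-j}$ give
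$$|\nabla^j(f-f^*)(t,x(t))|\le N^Ch^{5-j},\qquad0\le j\le4. \tag{14}$$
Grönwall's inequality and (13) yield $|x(t)-x^*(t)|\le N^Ch^5$. This is less than $h^4$ for small $h$, so both estimates hold up to time $T$.

Let $\zeta_i=\nabla^i\log\rho_t(x(t))$ for $1\le i\le3$. Differentiating the continuity equation, as in Shen et al. (2022), gives
$$\dot\zeta_i=-\nabla^i\operatorname{div}f-\sum_{j=1}^i\nabla^jf*\zeta_{i+1-j},$$
where $*$ is a fixed sum of tensor contractions. The system is triangular, and the term containing $\zeta_i$ has norm at most $i\|\nabla f\|\,|\zeta_i|$.

The derivatives of $\log\alpha_t$ along $x^*(t)$ solve the same system with $f^*$ and the same initial values. By (13), (14) and induction on $i$, the two solutions differ by at most $N^Ch$. Since $f^*=\mathcal A[f^*]$, we obtain $R(f;x_0)\le N^Ch^2$.

Clipping makes $|f|\le N^C$ everywhere, with an exponent independent of $h$. The exceptional trajectories therefore contribute at most $N^C\sqrt h$ to $\mathbb E\sup_t|x(t)-x^*(t)|^2$. Choose $h$ small enough and apply Markov's inequality over the seed and shift. This proves both claims. ∎
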